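\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\hat}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sfq}{\mathsf{q}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\p}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\ttv}{\mathtt v}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sign}{sign}

\newtheorem{Th}{Theorem}
\newtheorem{Co}[Th]{Corollary}
\newtheorem{Rem}[Th]{Remark}
\newtheorem{As}{Assumption}
\newtheorem{Lem}{Lemma}[section]
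\newtheorem{Prop}[Lem]{Proposition}

\title{A Short Proof of Fast Rates for Schr\"odinger Potential\\ Estimation from Unpaired Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Schr\"odinger bridge can be learned from unpaired samples of its two marginals by empirical risk minimization over a class of potentials. For an Ornstein--Uhlenbeck reference process, Puchkin, Suchkov, Naumov and Belomestny proved a high-probability oracle inequality for the Kullback--Leibler error of the resulting coupling. We give a short, self-contained proof of their theorem. The log-likelihood ratio of two couplings is a sum of functions of the two endpoints, and the optimal coupling dominates a multiple of a product measure. These two facts reduce unpaired samples to paired ones, and Chernoff's bound on a grid finishes the argument. The proof also strengthens the result: it applies to every time horizon and improves the fast rate from $\log^3(n)/n$ to $\log^2(n)/n$.
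\end{abstract}

\section{Introduction}

Given two densities $\rho_0$ and $\rho_T$ on $\R^d$ and a reference Markov process with transition density $\sfq_t(y\,|\,x)$, the Schr\"odinger problem asks for the coupling $\pi^*$ of $\rho_0$ and $\rho_T$ with the least relative entropy with respect to $\rho_0(x)\,\sfq_T(y\,|\,x)$. In data translation, the conditional law $\pi^*(\cdot\,|\,x)$ turns a source point $x$ into a target point.

Put $\cT_t[g](x)=\int g(y)\,\sfq_t(y\,|\,x)\,\dd y$. A log-potential $\varphi:\R^d\to\R$ defines a joint density
\begin{equation}
\label{eq:pi}
\pi^\varphi(x,y)=\rho_0(x)\,\pi^\varphi(y\,|\,x),
\qquad
\pi^\varphi(y\,|\,x)=\frac{\sfq_T(y\,|\,x)\,e^{\varphi(y)}}{\cT_T[e^\varphi](x)}.
\end{equation}
As in \citet{puchkin26}, we work in the standard situation where $\pi^*=\pi^{\varphi^*}$ for some $\varphi^*$; see \citet{leonard14} for background. The data are i.i.d.\ points $Z_1,\dots,Z_n\sim\rho_0$ and i.i.d.\ points $Y_1,\dots,Y_n\sim\rho_T$. The two samples may depend on each other in any way. For a class $\Phi$ of log-potentials, the estimate under study is $\hat\pi=\pi^{\hat\varphi}$, where
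\begin{equation}
\label{eq:erm}
\hat\varphi\in\argmin_{\varphi\in\Phi}\hat\cL(\varphi),
\qquad
\hat\cL(\varphi)=\frac1n\sum_{i=1}^n\log\cT_T[e^\varphi](Z_i)-\frac1n\sum_{i=1}^n\varphi(Y_i).
\end{equation}
Its error is compared with the best one available in the class,
\[
\Delta=\inf_{\varphi\in\Phi}\KL(\pi^*,\pi^\varphi).
\]

\citet[Theorem 1]{puchkin26} showed that $\KL(\pi^*,\hat\pi)-\Delta$ is at most of order $\sqrt{\Delta/n}+1/n$, up to logarithms, when the reference is an Ornstein--Uhlenbeck (OU) process with drift rate $b$ and $bT$ is at least of order $\log\log n$. If the pairs $(Z_i,Y_i)$ were drawn from $\pi^*$, this would be a familiar statement about maximum likelihood. The difficulty is that they are not. We remove it with the identity
\begin{equation}
\label{eq:rectangle}
\ell(z,y)=\ell(z,y')-\ell(x,y')+\ell(x,y),
\end{equation}
which holds for every function of the form $\ell(x,y)=g(x)+f(y)$, and in particular for $\log(\pi^*/\pi^\varphi)$.

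\paragraph{Contribution.}
\begin{itemize}
\item We prove the theorem of \citet{puchkin26} from three short lemmas (Theorem~\ref{th:main} and Corollary~\ref{co:original}). The only tools are Gaussian integrals and the inequalities of Jensen, Cauchy--Schwarz and Markov.
\item The bound holds for every $T>0$, with explicit constants. In particular, fast rates do not require $bT$ to grow with $n$.
\item The factor $\log(1/\Delta)$ of the original bound disappears, so the well-specified case $\Delta=0$ is covered, at the rate $\cO(\log^2(n)/n)$.
\end{itemize}

\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\vee$ and $\wedge$ for the maximum and the minimum, and $\KL(\mathsf p,\sfq)=\int\mathsf p\log(\mathsf p/\sfq)$. The symbols $\E_*$ and $\E_\otimes$ denote integration against $\pi^*$ and $\rho_0\otimes\rho_T$. The constants hidden in $\lesssim$ and $\asymp$ are absolute.

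\section{Related work}

\citet{korotin24} studied the estimate \eqref{eq:erm} for Gaussian mixture potentials and compactly supported marginals, and bounded its expected excess risk by $\cO(n^{-1/2})$. The fast rate is due to \citet{puchkin26}, whose proof is the only one we know. They bound the conditional variance of $\varphi-\varphi^*$ given the starting point by means of a differential inequality for its cumulant generating function. They then pass to the unconditional variance through a comparison between $\cT_T$ and $\cT_\infty$ taken from \citet{puchkin25}. This comparison loses a small power of the variance, which is the origin of the condition involving $\log\log n$. Orlicz norm estimates, a Bernstein inequality for unbounded variables and a net complete an argument of nineteen lemmas. We keep their general plan, a Bernstein-type condition followed by a net, but use none of these lemmas.

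When $\rho_0$ is known, one can fit the terminal marginal by maximum likelihood instead. For that estimate, the revised version of \citet{puchkin25} gives an oracle inequality at fixed $T$ with remainder $\cO(\log^2(n)/n)$, and \citet{patarusau26} treat a low-dimensional model. The sample then comes from the density being fitted, so the question of pairing does not arise. \citet{belomestny26} analyze a different empirical risk.

Fast rates at fixed regularization are also known for empirical entropic optimal transport. \citet{rigollet25} derive them from strong concavity of the dual problem for compactly supported marginals. \citet[Proposition 2]{gonzalez26} prove strong concavity of the semi-dual when one marginal is finitely supported and the other is sub-Gaussian, with an exponential constant similar to our $\Gamma$ below. These results concern a different estimate and do not involve a misspecified class.

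The devices we use are classical. Lemma~\ref{lem:transfer} rests on a Doeblin minorization. A lower bound by a product measure was used to study sums $g(x)+f(y)$ in $L_2$ by \citet{bickel91}, and \citet[Appendix K.5]{ma26} deduce a spectral gap from a minorization for a compactly supported entropic coupling. Our use of \eqref{eq:rectangle} is a comparison along paths of length three, in the spirit of \citet{diaconis93}. The function $\Psi$ in Appendix~\ref{sec:proof} defines the Bernstein ``norm'' of \citet[Section 3.4]{vdv96}, and Lemma~\ref{lem:paired} is a variant of the truncation bounds for log-likelihood ratios of \citet[Theorem 5]{wong95} and \citet{kaji26}. Bounding potentials by Jensen's inequality, as in Lemma~\ref{lem:tails}, is also standard \citep{mena19}. What we add is the observation that a minorization holds in the present setting and transfers the whole Bernstein ``norm'' from $\pi^*$ to $\rho_0\otimes\rho_T$.

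\section{Main Result}
\label{sec:main}

We use the five assumptions of \citet{puchkin26}, in their order. The first three describe the reference process and the marginals.

\begin{As}
\label{as:ou}
The reference process satisfies $\dd X_t^0=b(m-X_t^0)\,\dd t+\Sigma^{1/2}\dd W_t$ with $b>0$, $m\in\R^d$, a symmetric positive definite matrix $\Sigma$ and a standard Brownian motion $W$.
\end{As}

Thus $\sfq_T(\cdot\,|\,x)$ is the density of $\cN(m+e^{-bT}(x-m),\Sigma_T)$, where $\Sigma_T=(1-e^{-2bT})\Sigma/(2b)$. The operator $\cT_\infty$ integrates against the density $\sfq_\infty$ of $\cN(m,\Sigma/(2b))$.

\begin{As}
\label{as:support}
For some $R>0$, every $x\in\supp(\rho_0)$ satisfies $\|\Sigma^{-1/2}(x-m)\|\leq R$.
\end{As}

\begin{As}
\label{as:subgauss}
For some $\ttv>0$ and all $a\in\R^d$, we have $\E_{Y\sim\rho_T}e^{a^\top Y}\leq e^{\ttv^2\|a\|^2/2}$.
\end{As}

The last two describe the log-potentials.

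\begin{As}
\label{as:growth}
For some $L,M>0$ and all $\varphi\in\Phi\cup\{\varphi^*\}$, we have $\cT_\infty\varphi=0$ and
\[
-L\|\Sigma^{-1/2}(y-m)\|^2-M\leq\varphi(y)\leq M,\qquad y\in\R^d.
\]
\end{As}

\begin{As}
\label{as:lipschitz}
We have $\Phi=\{\varphi_\theta:\theta\in\Theta\}$ with $\Theta\subseteq[-1,1]^D$ and, for some $\Lambda\geq0$,
\[
|\varphi_\theta(y)-\varphi_{\theta'}(y)|\leq\Lambda(1+\|y\|^2)\,\|\theta-\theta'\|_\infty,
\qquad\theta,\theta'\in\Theta,\quad y\in\R^d.
\]
\end{As}

The bound is expressed through four quantities that do not depend on $n$:
\begin{equation}
\label{eq:constants}
\eta=\frac{2bR^2+d}{e^{2bT}-1},\qquad
A=M+d+\eta,\qquad
\Gamma=e^{2+8\eta A},\qquad
B=1+2\|m\|^2+8\|\Sigma_T\|.
\end{equation}
Here $\eta$ measures how far the reference process is from stationarity at time $T$, and $\Gamma$ is the factor lost because the samples are unpaired.

\begin{Th}
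\label{th:main}
Suppose that Assumptions \ref{as:ou}, \ref{as:support}, \ref{as:growth} and \ref{as:lipschitz} hold. For any $T>0$, $n\in\N$ and $\delta\in(0,1)$, put
\begin{equation}
\label{eq:eps}
\tau=9\Big(1\vee\frac Lb\Big)(A+\log n),\qquad
t=D\log(1+2\Lambda Bn)+\log\frac7\delta,\qquad
\eps=\frac{36\,\Gamma\tau t}{n}.
\end{equation}
Then, on an event of probability at least $1-\delta$, every minimizer in \eqref{eq:erm} satisfies
\[
\KL(\pi^*,\hat\pi)-\Delta\leq12\sqrt{\eps\Delta}+16\,\eps.
\]
\end{Th}

The proof is given in Appendix~\ref{sec:proof}. To compare this with Theorem 1 of \citet{puchkin26}, set
\begin{gather*}
\Upsilon(n,\delta)=D(M+d)\Big(1\vee\frac Lb\Big)\Big(M+\log\big((L\vee\Lambda)nd\big)+\log\frac1\delta\Big)\frac{\log n}n,
\\
Q=d+LR^2+\frac{Ld^2}b+M,
\qquad
\lambda_\Delta=1\vee\log\frac{(b\vee L)(M+d)}{b\Delta}.
\end{gather*}
Their theorem states that, under Assumptions \ref{as:ou}--\ref{as:lipschitz}, with probability at least $1-\delta$,
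\begin{equation}
\label{eq:original}
\KL(\pi^*,\hat\pi)-\Delta=\cO\Big(\sqrt{\Upsilon(n,\delta)\,\Delta\,\lambda_\Delta}+\Upsilon(n,\delta)\,\lambda_\Delta\Big),
\end{equation}
provided that $T$ exceeds a threshold of size
\begin{equation}
\label{eq:original_threshold}
\cO\Big(\frac1b\log\log\frac1{\Upsilon(n,1)}\vee\frac1b\log Q\Big).
\end{equation}
Whenever $\Upsilon$ appears, we take $n\geq2$ and $(L\vee\Lambda)nd\geq2$. Some such convention is implicit in \eqref{eq:original}, since otherwise $\Upsilon$ can be zero or negative. As $\lambda_\Delta\geq1$, the following corollary contains their theorem.

\begin{Co}
\label{co:original}
Suppose that Assumptions \ref{as:ou}--\ref{as:lipschitz} hold and that
\[
T\geq T_0=\frac1{2b}\log\big(1+(M+d)(2bR^2+d)\big).
\]
Then, for any $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\KL(\pi^*,\hat\pi)-\Delta\lesssim\log(2+\ttv)\Big(\sqrt{\Upsilon(n,\delta)\,\Delta}+\Upsilon(n,\delta)\Big).
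\]
The threshold satisfies
\begin{equation}
\label{eq:threshold}
bT_0\leq\log Q+\frac12\log\Big(3\Big(1\vee\frac bL\Big)\Big)\leq C\log Q,
\end{equation}
where $C=2$ if $L\geq b$, and $C$ depends only on $b/L$ otherwise.
\end{Co}

The corollary follows by simplifying the constants in Theorem~\ref{th:main}; see Appendix~\ref{sec:corollary}.

\begin{Rem}
\citet{puchkin26} do not specify the constants in \eqref{eq:original} and \eqref{eq:original_threshold}. The two dependencies displayed in Corollary~\ref{co:original} also occur in the proof of their Lemma E.1, which absorbs $\ttv$ into a constant and $\log R$ into $\log Q$. The second dependence cannot be avoided. We show in Appendix~\ref{sec:threshold} that the statement would be false if both constants were required to be uniform as $L/b\to0$.
\end{Rem}

\citet{puchkin26} suggest that growth of $bT$ like $\log\log n$ may be necessary for fast rates. Theorem~\ref{th:main} shows that it is not. If all parameters other than $n$ are fixed, including $T$, then $\eps=\cO(\log^2(n)/n)$. A short horizon affects only the constants, although $\Gamma$ can then be very large.

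\section{Conclusion}

For a loss that is additive in the two endpoints, a minorization of the optimal coupling makes unpaired samples as good as paired ones up to a constant factor. The oracle inequality then follows from a standard likelihood argument. Our minorization uses the bounded support of $\rho_0$. We have not addressed unbounded sources or the best dependence of the constants on $T$ as $T\to0$.

\appendix

\section{Proof of Theorem \ref{th:main}}
\label{sec:proof}

\subsection{Proof Insights}

From now on, $x$ ranges over $\supp(\rho_0)$. We use the coordinates
\[
u(x)=e^{-bT}\Sigma_T^{-1/2}(x-m),\qquad
w(y)=\Sigma_T^{-1/2}(y-m),
\]
and put $V(y)=\|w(y)\|^2/4$. Under $\sfq_T(\cdot\,|\,x)$, the vector $w$ has law $\cN(u(x),I_d)$. By Assumption~\ref{as:support},
\begin{equation}
\label{eq:u}
\|u(x)\|^2\leq\frac{2bR^2}{e^{2bT}-1}\leq\eta.
\end{equation}
Note also that $A\geq1$. The first lemma supplies all the tail bounds we need.

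\begin{Lem}
\label{lem:tails}
For every $\varphi\in\Phi\cup\{\varphi^*\}$,
\[
-\frac\eta2\leq\log\cT_T[e^\varphi](x)\leq M,\qquad
\pi^\varphi(y\,|\,x)\leq e^{M+\eta/2}\,\sfq_T(y\,|\,x),\qquad
\int e^{V(y)}\pi^\varphi(y\,|\,x)\,\dd y\leq e^A.
\]
In particular, $\E_*e^V\leq e^A$, and $V$ has mean at most $A$ under $\rho_T$ and under each $\pi^\varphi(\cdot\,|\,x)$.
\end{Lem}

For $\varphi\in\Phi$, consider the log-likelihood ratio
\begin{equation}
\label{eq:ell}
\ell_\varphi(x,y)=\log\frac{\pi^*(y\,|\,x)}{\pi^\varphi(y\,|\,x)}
=\log\frac{\cT_T[e^\varphi](x)}{\cT_T[e^{\varphi^*}](x)}+\big(\varphi^*(y)-\varphi(y)\big).
\end{equation}
It is a function of $x$ plus a function of $y$, both integrable by Lemma~\ref{lem:tails} and Assumption~\ref{as:growth}. Its mean therefore depends only on the marginals. We put
\[
K(\varphi)=\KL(\pi^*,\pi^\varphi)=\E_*\ell_\varphi=\E_\otimes\ell_\varphi,
\qquad
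\hat K(\varphi)=\hat\cL(\varphi)-\hat\cL(\varphi^*)=\frac1n\sum_{i=1}^n\ell_\varphi(Z_i,Y_i).
\]

We measure the size of $\ell_\varphi$ with the non-negative, even and convex function $\Psi(z)=e^{|z|}-1-|z|$. Its power series shows that
\begin{equation}
\label{eq:Psi}
e^z-1-z\leq\Psi(z),\qquad\Psi(sz)\leq s^2\Psi(z),\qquad\Psi(s)\leq s^2
\qquad(z\in\R,\ |s|\leq1).
\end{equation}
The fluctuations of $\hat K(\varphi)$ are governed by the size of $\ell_\varphi$ under $\rho_0\otimes\rho_T$, whereas $K(\varphi)$ controls its size under $\pi^*$. The next lemma, which is the main point of the proof, connects the two.

\begin{Lem}
\label{lem:transfer}
If $\ell(x,y)=g(x)+f(y)$ for measurable real functions $g$ and $f$, then
\[
\E_\otimes\Psi(\ell/3)\leq\Gamma\,\E_*\Psi(\ell).
\]
\end{Lem}

It is then enough to check a Bernstein-type condition for paired data.

\begin{Lem}
\label{lem:paired}
For every $\varphi\in\Phi$,
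\[
\E_*\Psi(\ell_\varphi/\tau)\leq\frac{2K(\varphi)}\tau+\frac1n.
\]
\end{Lem}

We first deduce the theorem and then prove the three lemmas.

\subsection{Rigorous proof}

Let $\alpha=(1/2)\wedge\sqrt{\eps/\Delta}$, with $\alpha=1/2$ if $\Delta=0$. This number is deterministic.

\medskip
\noindent\textbf{Step 1: a single potential.}\quad
Fix $\varphi\in\Phi$, omit it from the notation, and let $|s|\leq1$. Then
\begin{align*}
\log\E\exp\Big\{\frac{sn}{6\tau}(\hat K-K)\Big\}
&\leq\frac n2\log\E_\otimes\exp\Big\{\frac{s(\ell-K)}{3\tau}\Big\}
\\
&\leq\frac n2\,\E_\otimes\Psi\Big(\frac{s\ell}{3\tau}\Big)
\leq s^2\,\Gamma\Big(\frac{nK}\tau+\frac12\Big).
\end{align*}
In the first inequality we separated the two samples by Cauchy--Schwarz, which the additive form \eqref{eq:ell} permits, and used independence within each sample. The second follows from $\log\E e^{\xi-\E\xi}\leq\E(e^\xi-1-\xi)$. The third combines \eqref{eq:Psi} with Lemmas \ref{lem:transfer} and \ref{lem:paired}.

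Take $s=\pm\alpha/(6\Gamma)$. By \eqref{eq:eps}, we have $sn/(6\tau)=\pm\alpha t/\eps$, and the right-hand side is at most $\alpha^2tK/\eps+1$. For either sign, Markov's inequality gives
\begin{equation}
\label{eq:chernoff}
\p\Big(\pm\big(\hat K(\varphi)-K(\varphi)\big)>\alpha K(\varphi)+\frac\eps\alpha\Big)\leq e^{1-t}.
\end{equation}

\medskip
\noindent\textbf{Step 2: discretization.}\quad
Let $N=1+\lfloor2\Lambda Bn\rfloor$. Split $[-1,1]^D$ into $N^D$ cubes of side $2/N$ and choose a point of $\Theta$ in each cube that meets $\Theta$. Let $\Phi'$ be the resulting set of log-potentials. Since $1+\|y\|^2\leq B(1+V(y))$, Assumption~\ref{as:lipschitz} provides for each $\varphi\in\Phi$ some $\varphi'\in\Phi'$ with $|\varphi-\varphi'|\leq(1+V)/n$. By Jensen's inequality and Lemma~\ref{lem:tails},
\[
\log\frac{\cT_T[e^\varphi](x)}{\cT_T[e^{\varphi'}](x)}
=-\log\int e^{\varphi'-\varphi}\,\pi^\varphi(y\,|\,x)\,\dd y
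\leq\int(\varphi-\varphi')\,\pi^\varphi(y\,|\,x)\,\dd y
\leq\frac{1+A}n.
\]
The same holds with $\varphi$ and $\varphi'$ exchanged. Hence $|\ell_\varphi-\ell_{\varphi'}|\leq(3A+V)/n$.

Let $\overline V=n^{-1}\sum_iV(Y_i)$. By convexity, $\E e^{\overline V}\leq e^A$, so $\overline V\leq A+t$ with probability at least $1-e^{-t}$. On this event, for all $\varphi\in\Phi$,
\begin{equation}
\label{eq:grid}
|K(\varphi)-K(\varphi')|\vee|\hat K(\varphi)-\hat K(\varphi')|\leq\frac{4A+t}n\leq\eps.
\end{equation}

\medskip
\noindent\textbf{Step 3: the oracle inequality.}\quad
Fix $\varphi^\circ\in\Phi$ with $K(\varphi^\circ)\leq\Delta+\eps$. Apply \eqref{eq:chernoff} with the plus sign to $\varphi^\circ$ and with the minus sign to each element of $\Phi'$. These bounds and \eqref{eq:grid} hold together outside an event of probability at most
\[
(e+eN^D+1)\,e^{-t}\leq7N^De^{-t}\leq\delta.
\]
When they hold, the inequality $\hat K(\hat\varphi)\leq\hat K(\varphi^\circ)$ yields
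\begin{align*}
(1-\alpha)K(\hat\varphi)
&\leq(1-\alpha)K(\hat\varphi')+\eps
\leq\hat K(\hat\varphi')+\frac\eps\alpha+\eps
\leq\hat K(\varphi^\circ)+\frac\eps\alpha+2\eps
\\
&\leq(1+\alpha)(\Delta+\eps)+\frac{2\eps}\alpha+2\eps
\leq(1+\alpha)\Delta+\frac{4\eps}\alpha.
\end{align*}
Since $\alpha\leq1/2$, we conclude that
\[
K(\hat\varphi)-\Delta\leq4\alpha\Delta+\frac{8\eps}\alpha\leq12\sqrt{\eps\Delta}+16\,\eps.
\]
\hfill$\square$

\subsection{Proof of Lemma \ref{lem:tails}}

The bound $\log\cT_T[e^\varphi]\leq M$ follows from $\varphi\leq M$. Put $\sigma^2=1-e^{-2bT}$, so that $w\sim\cN(0,\sigma^{-2}I_d)$ under $\sfq_\infty$. Jensen's inequality with respect to $\sfq_\infty$ and the normalization $\cT_\infty\varphi=0$ give
\[
-\log\cT_T[e^\varphi](x)
\leq\KL\big(\sfq_\infty,\sfq_T(\cdot\,|\,x)\big)
=\frac{\|u(x)\|^2+d\,(\sigma^{-2}-1+\log\sigma^2)}2
\leq\frac\eta2.
\]
The last step uses \eqref{eq:u} and $\sigma^{-2}-1=1/(e^{2bT}-1)$. The bound on $\pi^\varphi(y\,|\,x)$ now follows from \eqref{eq:pi}. Therefore
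\[
\int e^{V(y)}\pi^\varphi(y\,|\,x)\,\dd y
\leq e^{M+\eta/2}\,\E_{w\sim\cN(u(x),I_d)}e^{\|w\|^2/4}
=e^{M+\eta/2}\,2^{d/2}\,e^{\|u(x)\|^2/2}
\leq e^A.
\]
Taking $\varphi=\varphi^*$ and averaging over $x\sim\rho_0$ gives $\E_*e^V\leq e^A$. The bounds on the mean of $V$ follow by Jensen's inequality.
\hfill$\square$

\subsection{Proof of Lemma \ref{lem:transfer}}

We first find a probability density $\nu$ such that
\begin{equation}
\label{eq:minorization}
\rho_0(x)\,\nu(y)\leq\Gamma\,\pi^*(x,y).
\end{equation}
Let $\mu$ be the probability density proportional to $\rho_0\,e^{-\|u\|^2/2}/\cT_T[e^{\varphi^*}]$. Expanding the square in the Gaussian kernel and using that the second marginal of $\pi^*$ is $\rho_T$, we get
\[
\pi^*(x,y)=\mu(x)\,\rho_T(y)\,\frac{e^{u(x)^\top w(y)}}{\int e^{u(x')^\top w(y)}\mu(x')\,\dd x'}.
\]
By \eqref{eq:u}, the fraction lies between $1/H(y)$ and $H(y)$, where $H(y)=e^{2\sqrt\eta\,\|w(y)\|}$. Integrating the upper bound in $y$ gives $\rho_0\leq\mu\,\E_*H$. Let $\nu$ be the probability density proportional to $\rho_T/H$. Since $\E_*(1/H)\geq1/\E_*H$, we have $\nu\leq(\rho_T/H)\,\E_*H$. The lower bound on the fraction now gives
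\[
\rho_0(x)\,\nu(y)\leq(\E_*H)^2\,\frac{\mu(x)\rho_T(y)}{H(y)}\leq(\E_*H)^2\,\pi^*(x,y).
\]
Moreover, $2\sqrt\eta\,\|w\|\leq4\eta A+V/A$. By Jensen's inequality and Lemma~\ref{lem:tails},
\[
\E_*H\leq e^{4\eta A}(\E_*e^V)^{1/A}\leq e^{1+4\eta A}=\sqrt\Gamma,
\]
which proves \eqref{eq:minorization}.

Now let $Z\sim\rho_0$, $Y'\sim\nu$ and the pair $(X,Y)\sim\pi^*$ be independent. Then $(Z,Y)$ has law $\rho_0\otimes\rho_T$, both $(Z,Y')$ and $(X,Y')$ have law $\rho_0\otimes\nu$, and
\[
\ell(Z,Y)=\ell(Z,Y')-\ell(X,Y')+\ell(X,Y).
\]
As $\Psi$ is even, convex and non-negative, \eqref{eq:minorization} implies
\[
\E_\otimes\Psi(\ell/3)
\leq\frac23\,\E_{\rho_0\otimes\nu}\Psi(\ell)+\frac13\,\E_*\Psi(\ell)
\leq\Gamma\,\E_*\Psi(\ell).
\]
\hfill$\square$

\subsection{Proof of Lemma \ref{lem:paired}}

Write $\ell=\ell_\varphi$ and $h(z)=e^{-z}-1+z\geq0$. Since $\E_*e^{-\ell}=1$, we have $\E_*h(\ell)=K(\varphi)$. In view of Lemma~\ref{lem:tails}, it suffices to prove the pointwise inequality
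\begin{equation}
\label{eq:pointwise}
\Psi(\ell/\tau)\leq\frac{2h(\ell)}\tau+\frac{e^{V-A}}n.
\end{equation}

Suppose first that $|\ell|\leq\tau$. We use the bound $z^2\leq(2+|z|)h(z)$. For $z\leq0$ it follows from $h(z)\geq z^2/2$. For $z\geq0$, the difference of the two sides vanishes at zero and has derivative $1-(1+z)e^{-z}\geq0$. By \eqref{eq:Psi} and $\tau\geq2$,
\[
\Psi(\ell/\tau)\leq\frac{\ell^2}{\tau^2}\leq\frac{(2+\tau)h(\ell)}{\tau^2}\leq\frac{2h(\ell)}\tau.
\]

Suppose next that $r=|\ell|/\tau>1$. Since $\|\Sigma^{-1/2}(y-m)\|^2\leq2V(y)/b$, Assumption~\ref{as:growth} and Lemma~\ref{lem:tails} give
\[
|\ell|\leq3M+\frac\eta2+\frac{2L}bV\leq3\Big(1\vee\frac Lb\Big)(A+V).
\]
With $k=3(A+\log n)$, this reads $kr\leq A+V$. Hence
\[
r\leq kr-(k-1)\leq V-A-\log n,
\]
and $\Psi(\ell/\tau)\leq e^r\leq e^{V-A}/n$. So \eqref{eq:pointwise} holds in both cases.
\hfill$\square$

\section{Proof of Corollary \ref{co:original}}
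\label{sec:corollary}

The condition $T\geq T_0$ says that $\eta(M+d)\leq1$. Thus $\eta\leq1$, $A\leq2(M+d)$, $\Gamma\leq e^{18}$ and
\[
\tau\lesssim(1\vee L/b)(M+d)\log n.
\]
It remains to bound $B$. Let $Y\sim\rho_T$ and let $a$ be a unit vector. Assumption~\ref{as:subgauss} gives $\E Y=0$ and $\E(a^\top Y)^2\leq\ttv^2$. By Chebyshev's inequality and the density bound in Lemma~\ref{lem:tails},
\[
\frac34\leq\p\big(|a^\top Y|\leq2\ttv\big)\leq\frac{4\ttv\,e^{M+\eta/2}}{\sqrt{2\pi\,a^\top\Sigma_Ta}}.
\]
Hence $\|\Sigma_T\|\lesssim\ttv^2e^{2M}$. Also $\|m\|^2\leq\E\|Y-m\|^2\leq4\|\Sigma_T\|\,\E V(Y)\leq4A\|\Sigma_T\|$. It follows that $B\lesssim(1+\ttv^2)\,d\,e^{3M}$, and so
\[
t\lesssim D\big(\log(1+\Lambda nd)+M+\log(2+\ttv)\big)+\log(1/\delta).
\]
Together these bounds give $\eps\lesssim\log(2+\ttv)\,\Upsilon(n,\delta)$, and Theorem~\ref{th:main} yields the error bound.

For \eqref{eq:threshold}, note that $1\leq M+d\leq Q$ and $2bR^2+d\leq2(1\vee b/L)Q$. Thus $e^{2bT_0}\leq3(1\vee b/L)Q^2$, which is the first inequality. The second follows from $Q\geq1+L/b$.
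\hfill$\square$

\section{On the threshold $T_0$}
\label{sec:threshold}

This section is not used in the proofs above. It concerns the dependence on $b/L$ in \eqref{eq:threshold} when $L<b$.

That dependence can be moved from the threshold to the error bound. Indeed, if $bT\geq\log Q$, then
\[
\eta(M+d)\leq2\Big(1\vee\frac bL\Big)\frac{Q^2}{Q^2-1}\leq3\Big(1\vee\frac bL\Big)^2,
\]
and Appendix~\ref{sec:corollary} applies with constants depending on $1\vee b/L$. However, it cannot be removed from both places.

\begin{Prop}
\label{prop:example}
There are absolute constants $c,\ttv>0$ with the following property. For all large $n$ and every $T\geq1$, Assumptions \ref{as:ou}--\ref{as:lipschitz} can be satisfied with
\[
d=D=b=1,\qquad m=0,\qquad\Sigma=M=\Lambda=2,\qquad L\leq1,\qquad LR^2=1,
\]
in such a way that $\Delta\asymp1/n$ and, for independent samples, $\p\big(\KL(\pi^*,\hat\pi)\geq cn^{-3/4}\big)\geq c$.
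\end{Prop}

In this example $Q\leq5$. If the constants were independent of $L$ and $R$, the threshold \eqref{eq:original_threshold} would be $\cO(\log\log n)$, and \eqref{eq:original} with $\delta=c/2$ would bound the error by $\cO(\log^3(n)/n)$. Taking $T=n$ gives a contradiction.

\begin{proof}[Proof of Proposition \ref{prop:example}]
Let $a=10\sqrt{\log n}$. Take independent variables $J$, $U$ and $\xi$, where $J\in\{-1,0,1\}$ is symmetric with $\p(J\neq0)=n^{-1/2}$, $U$ is uniform on $[-1,1]$, and $\xi\sim\cN(0,1-e^{-2T})$. Let $\rho_0$ and $\rho_T$ be the laws of
\[
X=e^T(aJ+U)\qquad\text{and}\qquad Y=aJ+U+\xi.
\]
The pair $(X,Y)$ follows the reference dynamics, so $\varphi^*=0$. Put $R=e^T(a+1)$ and $L=R^{-2}$. Since $\E e^{(aJ)^2/200}\leq2$, Assumption~\ref{as:subgauss} holds with an absolute $\ttv$. Let $j(y)=\sign(y)$ for $|y|>a/2$ and $j(y)=0$ otherwise. Take $\Theta=\{0,1\}$ and
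\[
\varphi_0(y)=n^{-1/2}\sign(y),\qquad\varphi_1(y)=n^{-3/8}\sign(y)+j(y).
\]
These functions are odd, and both they and their difference are bounded by $2$. So Assumptions \ref{as:growth} and \ref{as:lipschitz} hold.

The variable $J=J(X)$ is determined by $X$, and
\[
\p\big(j(Y)\neq J\,\big|\,X\big)\leq\p(|\xi|\geq a/2-1)\lesssim n^{-10}.
\]
Consequently, uniformly in $X$ and $T$,
\[
\log\cT_T[e^{\varphi_1}](X)=J(X)+\log\cT_T\big[e^{n^{-3/8}\sign}\big](X)+\cO(n^{-10}).
\]
For small $s$, Taylor's formula gives
\[
K(s\sign)=\frac{s^2}2\,\E\,\Var(\sign Y\,|\,X)+\cO(|s|^3)\asymp s^2,
\]
because the conditional variance is bounded below on $\{J=0\}$. As $\E J=\E j(Y)=0$, we obtain $K(\varphi_1)\asymp n^{-3/4}$ and $\Delta=K(\varphi_0)\asymp n^{-1}$.

Finally, $\hat\cL(\varphi_1)-\hat\cL(\varphi_0)$ is the average of $n$ i.i.d.\ uniformly bounded variables of the form $J(Z_i)-j(Y_i)+\cO(n^{-3/8})$. Each has mean $K(\varphi_1)-K(\varphi_0)\asymp n^{-3/4}$ and standard deviation $\asymp n^{-1/4}$. The mean and the standard deviation of the average are thus of the same order, and the error in the Berry--Esseen theorem is $\cO(n^{-1/4})$. Hence the average is negative with probability bounded away from zero, and on that event $\hat\varphi=\varphi_1$.
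\end{proof}

\end{document}
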